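\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cl}{\overline}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[Screening as a convex program in quantities]{When is multidimensional screening a convex program in quantities?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\em JEL classification:} C61, D42, D82, L12.}

\begin{abstract}
A principal selling differentiated products to privately informed agents may choose how many of each to make, and let prices clear the market. Her costs are then linear, so her problem is a convex program for every cost function precisely when her revenue is concave in these quantities. For one-dimensional types and bilinear preferences, this is Myerson's regularity condition. We determine what becomes of it when agents and products both have $n\ge2$ dimensions and preferences satisfy a twist hypothesis. No population of finite mass is regular. In the compact setting of Figalli, Kim and McCann, concavity already fails for two products, and some polynomial cost has two optimal production measures, whatever the sign of the cross-curvature. When the pool of potential customers may be infinite, revenue is concave on all product lines if and only if the market is self-similar: one component of the type has an exponential, Pareto or power law, independently of the others, and enters preferences additively or multiplicatively. Optimal prices are then affine in costs. The proof rests on a rigidity theorem for optimal transportation: the squared Wasserstein distances from two densities differ by a convex function only if the densities are homothetic.
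\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A monopolist who cannot observe her customers' tastes may approach her problem from either end. She can announce prices and produce what is ordered, or she can decide what to produce and let prices adjust until it is sold. Consider a builder offering apartments $y\in Y$, which vary in size and finish, to households $x\in X$. She knows the value $b(x,y)$ of each apartment to each household, the distribution $\mu$ of households, and her construction costs $c(y)$. If she takes as her variable the {\em production measure} $\nu$, which records how many apartments of each kind she builds, then her choices form a convex set. Her total cost $\int c\,d\nu$ is linear however complicated $c$ may be, and so are any constraints on land or materials. Convexity of her problem depends on her revenue alone.

In one dimension this approach is classical. Bulow and Roberts \cite{BR} identified Myerson's regularity condition \cite{Myerson} with concavity of revenue in quantity. The demand profile method \cite{Wilson} carries this concavity over to an entire line of qualities; see Example \ref{E:one}. Regularity is an inequality which all log-concave densities satisfy, and when it fails one can turn to ironing, whose scope was recently extended by Augias \cite{Augias}.

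In several dimensions, convexity has mostly been sought in another variable, the indirect utility of the agents. Rochet and Chon\'e \cite{RC} used it for bilinear preferences. Figalli, Kim and McCann \cite{FKM} showed that the indirect utilities form a convex set exactly when $b$ is non-negatively cross-curved. When the cost is also strictly $b^*$-convex, they deduced that the optimal production measure is unique. Pass \cite{Pass} examined unequal dimensions, and McCann and Zhang \cite{MZ} preferences nonlinear in price. This theory allows every population, but restricts the cost. The purpose of this article is to exchange these roles: which preferences and populations make the choice of production measure a convex program for {\em every} cost?

Several known results suggest that there should be many. For a single product and preferences linear in the type, log-concavity suffices in every dimension, as in the work of Caplin and Nalebuff \cite{CN}. For logit and nested logit demand, profit is concave in market shares \cite{DKT} \cite{LH}, although it is not concave in prices \cite{HM}. Armstrong \cite{Armstrong} found homogeneous models which can be solved explicitly by cost-based tariffs; see also \cite{AV}. Alaei, Fu, Haghpanah and Hartline \cite{AFHH} attach a concave revenue curve to any multidimensional population, but its argument is the total probability of sale, and its concavity comes from lotteries. We know of no earlier attempt to determine which multidimensional markets have concave revenue on all product lines.

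We find that Myerson's inequality becomes an equation. No finite population is regular once $n\ge2$ (Theorem \ref{T:never}). In the setting of \cite{FKM}, no choice of positive density therefore ensures uniqueness for all costs (Corollary \ref{C:two}). If infinite populations are admitted, the regular markets form three explicit families, which correspond to the three extreme value laws (Theorem \ref{T:class}). Thus a homogeneity of the kind Armstrong assumed is necessary for concavity. Even concavity at small sales volumes forces the population to have an exactly self-similar tail (Theorem \ref{T:tail}).

\section{Hypotheses: markets and product lines}\label{S:hyp}

Agents have preferences linear in price, buy one product each, and may always take a null product, labelled $y=0$, free of charge. A {\em market} $(X,Y,b,\mu)$ is assumed to satisfy:

\smallskip\noindent
{\bf (M0)} $X,Y\subset\R^n$ are non-empty, open and convex, $0\in\cl Y$, and $b\in C^1(X\times\cl Y)$ is normalized by $b(x,0)=0$ and $D_yb(x,0)=x$;

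\smallskip\noindent
{\bf (M1)} (twist) for each $x\in X$, the map $y\in\cl Y\longmapsto D_xb(x,y)$ is injective;

\smallskip\noindent
{\bf (M2)} (finite surplus) $d\mu=f\,dx$, where $f$ is positive and locally integrable on $X$, and for each $x_0\in X$ and $y\in Y$,
\begin{equation}\label{surplus}
\int_X\ \sup_{0<\e\le1}\frac{[b(x,\e y)-b(x_0,\e y)]_+}{\e}\,d\mu(x)<\infty ;
\end{equation}

\noindent
{\bf (M3)} if $\mu(X)=\infty$, then $f$ is bounded on bounded subsets of each set $\{x\in X\mid y\cdot x>y\cdot x_0\}$, where $x_0\in X$ and $y\in Y$.

\smallskip
We regard $\mu$ as a measure on $\R^n$. Infinite mass describes a seller who can never exhaust her pool of potential customers. Hypothesis \eqref{surplus} says that a price which deters someone leaves finite surplus to the others, uniformly for small products. Since $b(x,\e y)/\e\to x\cdot y$ as $\e\to0$, it also makes $[y\cdot(x-x_0)]_+$ integrable.

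We speak of the {\em compact case} if, in addition, $X$ and $Y$ are bounded, $\mu(X)=1$, $b\in C^2(\cl X\times\cl Y)$, and each $D_yb(\cdot,y)$ is a diffeomorphism of $\cl X$ onto its range.

\begin{remark}[Comparison of hypotheses]
Any model satisfying conditions (B0)--(B2) of \cite{FKM}, with a positive probability density, belongs to the compact case after a change of variables. Label products by $D_xb(x_0,y)-D_xb(x_0,y_\emptyset)$, where $y_\emptyset$ is the null product; then label agents by $D_yb(x,0)$, and subtract $b(x,0)$ from $b$. Conditions (M2)--(M3) hold automatically. We make no assumption on cross-curvature.
\end{remark}

A {\em line} is a finite list of distinct products $y_1,\dots,y_k\in Y\setminus\{0\}$. Set $y_0=0$ and $p_0=0$. At prices $p\in\R^k$, product $y_i$ is bought by the agents in the {\em cell}
$$
C_i(p)=\{x\in X\mid b(x,y_i)-p_i>b(x,y_j)-p_j\ \text{ for all } j\ne i,\ 0\le j\le k\}.
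$$
Ties are $\mu$-negligible by (M1). Given quantities $q_1,\dots,q_k>0$ with $|q|:=\sum q_i<\mu(X)$, exactly one price vector $p=p(q)$ satisfies $\mu(C_i(p))=q_i$ for $i=1,\dots,k$; see Appendix \ref{A:prices}. The principal's revenue is
$$
R(q):=p(q)\cdot q ,
$$
and her profit from the production measure $\sum q_i\delta_{y_i}$ is $R(q)-\sum c(y_i)q_i$.

\section{Results concerning the principal's revenue}

\begin{definition}[Regular market]
A market is regular if $R$ is a concave function of $q$ for every line.
\end{definition}

Our first result excludes every probability distribution of agents.

\begin{theorem}[Finite populations are never regular]\label{T:never}
Let $n\ge2$ and $\mu(X)<\infty$. Then some line of at most six products has non-concave revenue. In the compact case, each non-empty open subset of $Y$ contains a line of two products with non-concave revenue.
\end{theorem}

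The number two is optimal. For $b(x,y)=x\cdot y$ and log-concave $f$, each valuation $x\cdot y$ has a log-concave law, so every one-product line has concave revenue.

The failure of concavity affects the problem of \cite{FKM}, in which the principal may sell anything in $\cl Y$.

\begin{corollary}[No population ensures uniqueness]\label{C:two}
In the compact case with $n\ge2$, there is a polynomial cost $c$, with $c(0)=0$, for which the principal has at least two optimal production measures.
\end{corollary}

Regular markets do exist when $\mu(X)=\infty$. By a {\em homothety} we mean a map $x\longmapsto\lambda x+v$ with $\lambda>0$, translations included. The continuous one-parameter groups of homotheties are the flows
\begin{equation}\label{flow}
\Phi_s(x)=e^{\xi s}x+\kappa_sa,\qquad \kappa_s:=\int_0^se^{\xi\tau}d\tau,
\end{equation}
of the vector fields $V(x)=\xi x+a$, where $\xi\in\R$ and $a\in\R^n$.

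\begin{definition}[Self-similar market]
A market is self-similar if some flow \eqref{flow} with $\xi<1$ maps $X$ onto itself and satisfies
\begin{equation}\label{selfsimilar}
\mu(\Phi_s(E))=e^{-s}\mu(E),\qquad b(\Phi_s(x),y)=e^{\xi s}b(x,y)+\kappa_s\beta(y)
\end{equation}
for some function $\beta$ on $Y$, all $s\in\R$, all Borel $E\subset X$, and all $(x,y)\in X\times Y$.
\end{definition}

After an affine relabelling of the agents, there are three possibilities:
\begin{itemize}
\item $\xi=0$: here $X=\R\times X'$, $f(x)=e^{-x_1}h(x')$ and $b(x,y)=x_1\beta(y)+g(x',y)$;
\item $0<\xi<1$: here $X$ is a cone, $f$ is homogeneous of degree $-n-1/\xi$, and $b(x,y)+\beta(y)/\xi$ is homogeneous of degree one in $x$;
\item $\xi<0$: the same formulas hold, but the vertex of the cone is now the most eager type instead of the least eager.
\end{itemize}

\begin{theorem}[Classification of regular markets]\label{T:class}
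For $n\ge2$ the following are equivalent:
\begin{enumerate}
\item[(i)] the market is regular;
\item[(ii)] revenue is concave for every line of at most eight products;
\item[(iii)] the market is self-similar.
\end{enumerate}
In this case revenue is strictly concave. For any line and any costs, the prices
\begin{equation}\label{costbased}
p_i^*=\frac{c(y_i)+\beta(y_i)}{1-\xi}
\end{equation}
maximize profit among all prices with finite demand, provided their own demand is finite.
\end{theorem}

A principal with limited capacity needs concavity only at small volumes, and one might hope this to be more common. For $\eta\in Y\setminus\{0\}$ and $0<r<\mu(X)$, let
$$
\Pi_\eta(r)=\{x\in\R^n\mid\eta\cdot x>P_\eta(r)\}
$$
be the half-space with inner normal $\eta$ and mass $r$, and let $\mu_{\eta,r}$ be the restriction of $\mu$ to it. The threshold $P_\eta$ is continuous and strictly decreasing in $r$.

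\begin{theorem}[Concavity at limited volumes]\label{T:tail}
Let $n\ge2$ and $0<m\le\mu(X)$. Suppose $R$ is concave on $\{|q|<m\}$ for every line of at most six products. Then there is a single flow \eqref{flow}, with $\xi<1$, such that
\begin{equation}\label{tail}
(\Phi_s)_\#\mu_{\eta,r}=e^s\mu_{\eta,e^{-s}r}\qquad\text{for all }\eta\in Y\setminus\{0\},\ 0<r<m,\ s\ge0 .
\end{equation}
Conversely, if $b(x,y)=x\cdot y$, then \eqref{tail} with $\xi<1$ makes $R$ concave on $\{|q|<m\}$ for every line.
\end{theorem}

Here $\#$ denotes push-forward. Comparing supports in \eqref{tail} gives $\Phi_s(\Pi_\eta(r))=\Pi_\eta(e^{-s}r)$. Hence $-rP_\eta'(r)=\xi P_\eta(r)+\eta\cdot a$, and
\begin{equation}\label{pareto}
P_\eta'(r)=-C_\eta\, r^{-\xi-1}\qquad\text{for some } C_\eta>0 .
\end{equation}
Thus all the valuations $\eta\cdot x$ have exact generalized Pareto tails with a common index. A Gaussian population, for instance, has non-concave revenue at arbitrarily small volumes.

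\begin{example}\label{E:one}
Let $n=1$, $b(x,y)=xy$ and $Y=(0,1)$, and let $R_1$ be the revenue curve of a good of unit quality. For a line $y_1<\dots<y_k$, pricing each upgrade separately gives
$$
R(q)=\sum_{i=1}^k(y_i-y_{i-1})R_1(q_i+\dots+q_k).
$$
The market is therefore regular if and only if $R_1$ is concave, which is Myerson's condition.
\end{example}

\begin{example}
Take bilinear preferences and uniform types on $X=(0,1)^2$, as in \cite{RC}, and let $Y=\{y\in(0,1)^2\mid y_1<2y_2<4y_1\}$. The sets $X\cap\Pi_\eta(r)$ with $r<1/4$ are triangles with a corner at $(1,1)$, so \eqref{tail} holds with $\xi=-1/2$ and $m=1/4$. Revenue is concave on every line as long as less than a quarter of the agents are served. No larger $m$ will do, because a quadrilateral is not homothetic to a triangle.
\end{example}

\begin{example}\label{E:curved}
Let $X=\R\times(-1,1)$, $Y=\{|y_2|<y_1<1\}$, $f(x)=e^{-x_1}$ and $b(x,y)=x\cdot y+\lambda x_2^2y_2^2$, where $|\lambda|<1/4$. This market is self-similar, with $\xi=0$ and $\beta(y)=y_1$. Its cross-curvature in the second pair of variables has the sign of $\lambda$, so regularity is compatible with either sign.
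\end{example}

\section{Mathematical formulation}

Revenue is a derivative of an optimal transportation value. Given a measure $\rho$, utilities $\varphi_1,\dots,\varphi_k$ and quantities $q$, define the {\em value}
\begin{equation}\label{value}
W(q):=\sup\Big\{\sum_{i=1}^k\int_{E_i}\varphi_i\,d\rho\ \Big|\ E_1,\dots,E_k\text{ disjoint},\ \rho(E_i)=q_i\Big\}.
\end{equation}
For a line we take $\rho=\mu$ and $\varphi_i=b(\cdot,y_i)$. By Lemma \ref{L:prices}, the cells attain this supremum, and $W$ is a strictly concave $C^1$ function with gradient $p(q)$. Consequently $R(q)=q\cdot DW(q)$ and
\begin{equation}\label{difference}
W(q)-W(tq)=\int_t^1R(\tau q)\,\frac{d\tau}{\tau}\qquad(0<t<1).
\end{equation}
Concavity of revenue thus makes a {\em difference} of two transportation values concave. We isolate this property in its simplest setting.

Let $\rho$ be a non-zero, finite, absolutely continuous measure on $\R^n$ with finite first moment. Given distinct points $\zeta_1,\dots,\zeta_k\in\R^n$ and masses $\sigma_i>0$ with $|\sigma|=\rho(\R^n)$, write $T_\rho(\sigma)$ for the value \eqref{value} with $\varphi_i(x)=\zeta_i\cdot x$.

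\begin{definition}[Domination]
For two such measures of equal mass, write $\rho\succeq_k\rho'$ if $T_\rho-T_{\rho'}$ is concave in $\sigma$ for every choice of at most $k$ points.
\end{definition}

\begin{theorem}[Rigidity of transportation values]\label{T:rigid}
Let $n\ge2$, and suppose $\rho'$ is carried by an open set on which its density is positive almost everywhere. If $\rho\succeq_6\rho'$, then $\rho'=H_\#\rho$ for a homothety $H$ of ratio at most one. Conversely, this relation implies $\rho\succeq_k\rho'$ for all $k$.
\end{theorem}

For probability measures with second moments, the squared Wasserstein distance from $\rho$ to $\nu=\sum\sigma_i\delta_{\zeta_i}$ is $d_2^2(\rho,\nu)=\int|x|^2d\rho+\int|y|^2d\nu-2T_\rho(\sigma)$. The theorem therefore says that $d_2^2(\rho,\cdot)-d_2^2(\rho',\cdot)$ is convex under mixtures only if $\rho'$ is a homothetic contraction of $\rho$. In one dimension, any monotone contraction would do.

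To connect this with a market, let $N(q):=C_0(p(q))$ be the open set of excluded agents, with $N=X$ for the empty line. An {\em $\eta$-cap} of a set is its intersection with a half-space $\{\eta\cdot x>\text{const}\}$.

\begin{proposition}[Caps of excluded agents are homothetic]\label{P:caps}
Let $n\ge2$, $k\ge0$ and $0<m\le\mu(X)$. Suppose $R$ is concave on $\{|q|<m\}$ for every line of at most $k+6$ products. Fix a line of $k$ products with quantities $q$, and fix $\eta\in Y\setminus\{0\}$, $0<t<1$ and $0<r<m-|q|$. Let $A$ be the $\eta$-cap of $N(q)$ of mass $r$, and $A'$ the $\eta$-cap of $N(tq)$ of mass $tr$. Then there is a unique homothety $H$ with
$$
H_\#(\mu|_A)=t^{-1}\mu|_{A'} ,
$$
and $H$ does not depend on $r$.
\end{proposition}

The case $k=0$ will determine the population. The case $k=1$ shows that the resulting flow permutes the level sets of each $b(\cdot,y)$. The case $k=2$, together with the symmetry of cross-price effects, shows that it acts affinely on their values.

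\begin{remark}[Sources of the method]
The variational description of market-clearing prices is standard in semi-discrete transportation \cite{AHA} \cite{KMT}. Replacing a product by close substitutes leads to a lexicographic limit, like the one by which Carlier, Galichon and Santambrogio \cite{CGS} obtain Knothe's map from Brenier's. Our comparison of faces in Lemma \ref{L:dom} is modelled on Shephard's criterion \cite{Shephard} for one polytope to be a Minkowski summand of another. The implication (iii)$\Rightarrow$(i) of Theorem \ref{T:class} and formula \eqref{costbased} are in essence Armstrong's integration along rays \cite{Armstrong}. What is new in that theorem is the converse.
\end{remark}

\section{Discussion, extension, and conclusions}

The screening problem can be convex in indirect utilities or in quantities, and neither property implies the other. The first depends on a curvature inequality for $b$ and on the cost, but not on the population. The second does not involve the cost or the sign of the curvature, but requires a symmetry shared by $b$ and $\mu$. When that symmetry is present, \eqref{costbased} prices each product without reference to the rest of the line.

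There is no conflict with the concavity of logit revenue \cite{DKT} \cite{LH}. In a logit model the list of products is fixed and each has its own taste shock, so the dimension of the type grows with the list. Our products are points in a fixed space of characteristics, as in the model of Berry and Pakes \cite{BP}, and may be arbitrarily close substitutes.

Some cases are not covered. We assume that agents and products have the same dimension and that the null product lies in $\cl Y$. For nonlinear preferences and $m<\mu(X)$, Theorem \ref{T:tail} gives only a necessary condition. We do not claim that the numbers six and eight are optimal.

\begin{remark}[Discrimination between identical markets]
Suppose the principal must sell fixed stocks $2q$ in two separate markets with identical populations. If $q=(q'+q'')/2$ and $R(q')+R(q'')>2R(q)$, she gains by charging different prices in the two. Since $R$ is continuous, such stocks exist whenever $R$ is not concave. In one dimension Myerson's condition rules this out. By Theorem \ref{T:never}, it happens for some line and some stocks in every finite multidimensional market.
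\end{remark}

\section{Proofs}

We use Lemma \ref{L:prices} throughout. We begin with two expansions of the value \eqref{value}.

\begin{lemma}[Splitting a product]\label{L:split}
Take data $(\rho,\varphi_i,q)$ as in either form of Lemma \ref{L:prices}, with clearing prices $p$ and first cell $C_1$. Let $\psi_1,\dots,\psi_j$ be integrable on $C_1$, with differences whose level sets are negligible. Assume that for each constant $M$, the functions $[\varphi_1-p_1+\delta(\psi_l+M)]_+$ are integrable for small $\delta>0$. Given $\sigma_l>0$ with $|\sigma|=q_1$, let $T(\sigma)$ be the value of the data $(\rho|_{C_1},\psi_l,\sigma)$. If the first product is replaced by $j$ products with utilities $\varphi_1+\delta\psi_l$ and quantities $\sigma_l$, the value becomes
$$
W(q)+\delta T(\sigma)+o(\delta)\qquad\text{as }\delta\downarrow0 .
$$
\end{lemma}

\begin{proof}
Dividing $C_1$ optimally and keeping the other cells gives the lower bound. For the upper bound, let $\pi$ be clearing prices for $T(\sigma)$. Put $g=\max_l(\psi_l-\pi_l)$ and $d=\varphi_1-p_1$, and let $w$ be the best net utility among the remaining options. Price the new products at $p_1+\delta\pi_l$. By \eqref{weak}, the new value exceeds $W(q)$ by at most
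$$
\delta\,\pi\cdot\sigma+\int\big[\max(w,d+\delta g)-\max(w,d)\big]\,d\rho .
$$
The integrand is convex in $\delta$, and its positive part is integrable for small $\delta$. After division by $\delta$ it decreases almost everywhere to $g1_{C_1}$. Monotone convergence completes the proof, since $\pi\cdot\sigma+\int_{C_1}g\,d\rho=T(\sigma)$.
\end{proof}

\begin{lemma}[Adding small products]\label{L:small}
Fix a line, possibly empty, with quantities $q$ and $N=N(q)$. Let $\eta_1,\dots,\eta_j\in Y\setminus\{0\}$ be distinct, and let $\sigma_l>0$ with $|\sigma|<\mu(N)$. If the products $\e\eta_l$ are added in quantities $\sigma_l$, the value becomes
$$
W(q)+\e W^N(\sigma)+o(\e)\qquad\text{as }\e\downarrow0,
$$
where $W^N$ is the value for the measure $\mu|_N$ and the utilities $\eta_l\cdot x$.
\end{lemma}

\begin{proof}
The value $W^N(\sigma)$ is approached by sets $E_l\subset N$ which are relatively compact in $X$. Indeed, we may truncate the optimal cells and take the missing mass from a fixed compact subset of the unserved part of $N$. On such sets $b(x,\e\eta_l)/\e\to\eta_l\cdot x$ uniformly, which gives the lower bound.

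Let $u$ be the indirect utility at prices $p(q)$, let $\pi$ be clearing prices for $W^N(\sigma)$, and put $g_\e=\max_l[b(\cdot,\e\eta_l)/\e-\pi_l]_+$. Using the prices $(p(q),\e\pi)$ in \eqref{weak} bounds the new value by
$$
W(q)+\e\Big(\pi\cdot\sigma+\int[g_\e-u/\e]_+\,d\mu\Big).
$$
Since $|\sigma|<\mu(N)$, some $x_0\in N$ has $\eta_l\cdot x_0<\pi_l$ for all $l$. So \eqref{surplus} dominates $g_\e$ for small $\e$. The integral therefore tends to $\int_N\max_l[\eta_l\cdot x-\pi_l]_+d\mu=W^N(\sigma)-\pi\cdot\sigma$.
\end{proof}

The {\em $\zeta$-face} of a closed set is the subset on which $\zeta\cdot x$ attains its maximum.

\begin{lemma}[Consequences of domination]\label{L:dom}
\ 
\begin{enumerate}
\item[(a)] Suppose $\rho\succeq_{k+j-1}\rho'$. Let $C$ and $C'$ be corresponding cells of $\rho$ and $\rho'$, for the same $k$ points and the same masses. Then $\rho|_C\succeq_j\rho'|_{C'}$.
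\item[(b)] Suppose $\rho\succeq_2\rho'$ and $\zeta\ne0$. Let $Q$ and $Q'$ be the left-continuous quantile functions of $\zeta\cdot x$ under $\rho$ and $\rho'$. Then $Q-Q'$ is non-decreasing. In particular, $\spt\rho'$ is no wider than $\spt\rho$ in any direction.
\item[(c)] Suppose $n=2$, $\rho\succeq_3\rho'$ and $\zeta\ne0$, and that all the sets $\spt\rho\cap\{\zeta\cdot x\ge h\}$ are compact. If the $\zeta$-face of $\spt\rho'$ contains two points, so does that of $\spt\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta_1$ be the point belonging to these cells. Replace it by at most $j$ points $\zeta_1+\delta\tau_l$, and let only their masses vary. The difference of the two values is concave in those masses. Subtract its constant term, divide by $\delta$, and apply Lemma \ref{L:split} to each measure.

(b) Let $M$ be the total mass. Assigning mass $\sigma$ to $\zeta$ and $M-\sigma$ to the origin gives $T_\rho-T_{\rho'}=\int_{M-\sigma}^M(Q-Q')$. This is concave in $\sigma$ only if $Q-Q'$ is non-decreasing.

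(c) Restrict each measure to its $\zeta$-cap of mass $r$. By (a) with $k=j=2$, part (b) applies to the restrictions. The support of the restricted $\rho'$ contains the $\zeta$-face of $\spt\rho'$, so its width in the direction $\zeta^\perp$ is at least some $\ell>0$ independent of $r$. The same is then true of the restricted $\rho$. As $r\downarrow0$, the supports of the latter are compact and decrease to a subset of the $\zeta$-face of $\spt\rho$. That face therefore has width at least $\ell$.
\end{proof}

The next lemma is the main step. Write $K(\alpha,\theta)\subset\R^2$ for the open sector of vectors with arguments between $\alpha$ and $\theta$.

\begin{lemma}[Matching angular distributions]\label{L:tripod}
Let $n=2$ and $\rho\succeq_6\rho'$. If $\rho'$ has positive density almost everywhere near $x'$, there is a point $x$ such that $\rho(x+K)=\rho'(x'+K)$ for every sector $K$.
\end{lemma}

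\begin{proof}
Three rays from the origin, at angles $\alpha_1<\alpha_2<\alpha_3$ with all three gaps less than $\pi$, divide the plane into sectors $K_1=K(\alpha_1,\alpha_2)$, $K_2$ and $K_3$. These are the normal cones at the vertices of a triangle. The cells generated by those three vertices, at any prices, are the translates $x+K_i$ by a common vector $x$. Fix such angles. The masses $\sigma_i:=\rho'(x'+K_i)$ are positive, so Lemma \ref{L:prices} provides $x$ with $\rho(x+K_i)=\sigma_i$ for each $i$.

Suppose the conclusion fails for this $x$. Then some ray divides one of the $K_i$ into two sectors, one of which has more mass under $\rho$ than under $\rho'$. After relabelling and reflecting, we may take this sector to be $K=K(\alpha_1,\theta)$ with $\theta<\alpha_2$. Decreasing $\theta$ if necessary, we have
\begin{equation}\label{excess}
\rho'(x'+K)<\rho(D)<\sigma_1,\qquad\text{where }D:=x+K .
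\end{equation}

Now rotate the second ray to an angle $\gamma$ near $\alpha_2$, keeping $x$ and $D$ fixed. This gives sectors $K_i^\gamma$ and masses $\sigma_i^\gamma:=\rho(x+K_i^\gamma)>0$. Choose $x'_\gamma$ with $\rho'(x'_\gamma+K_i^\gamma)=\sigma_i^\gamma$ for each $i$. We claim $x'_\gamma\to x'$ as $\gamma\to\alpha_2$. The vector $v=x'_\gamma-x'$ lies in the closure of some $K_i^\gamma$. Then $v+K_i^\gamma$ is contained in $K_i^\gamma$ and misses the disc $B_{c|v|}$ about the origin, where $c>0$ is independent of $\gamma$. Hence
$$
\rho'\big(x'+(K_i^\gamma\cap B_{c|v|})\big)\le\rho'(x'+K_i^\gamma)-\sigma_i^\gamma .
$$
The right side tends to zero, so positivity of the density near $x'$ forces $v\to0$.

For all $\gamma$ in an interval about $\alpha_2$, the density of $\rho'$ is therefore positive near $x'_\gamma$, and \eqref{excess} persists as
\begin{equation}\label{excess2}
\rho'(x'_\gamma+K)<\rho(D)<\sigma_1^\gamma .
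\end{equation}
The set $D$ is cut from $x+K_1^\gamma$ by a half-plane whose boundary has direction $\theta$. Let $D'_\gamma$ be the piece of $\rho'$-mass $\rho(D)$ cut from $x'_\gamma+K_1^\gamma$ by a translate of that half-plane. Applying Lemma \ref{L:dom}(a) first with $k=3$ and then with $k=2$ yields
$$
\rho|_D\succeq_3\rho'|_{D'_\gamma}.
$$
By \eqref{excess2}, the translated half-plane contains $x'_\gamma$ in its interior. Let $\zeta_\gamma$ be the outer normal to $K_1^\gamma$ along the ray of angle $\gamma$. Then the $\zeta_\gamma$-face of $\spt(\rho'|_{D'_\gamma})$ contains a segment issuing from $x'_\gamma$. On the other hand, $\zeta_\gamma\cdot v<0$ for all non-zero $v\in\cl K$, so the compactness hypothesis of Lemma \ref{L:dom}(c) holds for $\rho|_D$. The $\zeta_\gamma$-face of $\spt(\rho|_D)$ must then contain two points.

But $D$ does not depend on $\gamma$. The closed convex hull of $\spt(\rho|_D)$ would thus have edges in uncountably many directions, which is impossible.
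\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rigid}]
Let $\Omega$ be the open set carrying $\rho'$, and assume first $n=2$. For $x'\in\Omega$, let $\Psi(x')$ be a point given by Lemma \ref{L:tripod}. Half-planes are sectors, so
\begin{equation}\label{halfplanes}
\rho\{z\mid\zeta\cdot z<\zeta\cdot\Psi(x')\}=\rho'\{z\mid\zeta\cdot z<\zeta\cdot x'\}\qquad\text{for all }\zeta\ne0 .
\end{equation}
If $x',x''\in\Omega$ and $\zeta\cdot x'<\zeta\cdot x''$, the right side is strictly larger at $x''$ than at $x'$, so $\zeta\cdot\Psi(x')<\zeta\cdot\Psi(x'')$. It follows that $\Psi(x'')-\Psi(x')$ is a positive multiple of $x''-x'$. The multiples agree on the three sides of any non-degenerate triangle. Since $\Omega$ is open they all agree, and $\Psi$ extends to a homothety.

By \eqref{halfplanes}, the distribution functions of $\zeta\cdot z$ under $\rho$ and $\Psi_\#\rho'$ coincide on $\zeta\cdot\Psi(\Omega)$. The second is continuous and its law is carried by this set, so its values there are dense in $[0,\rho(\R^2)]$. By monotonicity the two coincide everywhere. The Cram\'er--Wold theorem, which says that a finite measure is determined by its one-dimensional projections, gives $\rho=\Psi_\#\rho'$.

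For $n>2$, translate both measures to have barycentre zero; this changes their values by linear functions of $\sigma$. Their orthogonal projections onto any two-dimensional subspace satisfy the hypotheses, so these differ by a dilation. Its ratio is $\int|\zeta\cdot x|\,d\rho'\big/\int|\zeta\cdot x|\,d\rho$ for any $\zeta\ne0$ in the subspace. Any two directions lie in a common plane, so the ratio is the same for all of them, and the Cram\'er--Wold theorem applies again.

The ratio $\lambda$ of $H$ is at most one by Lemma \ref{L:dom}(b). Conversely, if $\rho'=H_\#\rho$, then $T_\rho-T_{\rho'}$ differs from the concave function $(1-\lambda)T_\rho$ by a linear one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:caps}]
Write $A=N(q)\cap\{\eta\cdot x>h\}$. Since $r<\mu(N(q))$, some $x_0\in X$ has $\eta\cdot x_0<h$. For $\eta'$ near $\eta$, the function $[\eta'\cdot(x-x_0)]_+$ is integrable by (M2). Taking $\eta'=\eta\pm\delta e_i$ shows that $\mu|_A$ has a finite first moment. The same fact verifies the integrability hypothesis of Lemma \ref{L:split} for the measure $\mu|_{N(q)}$, the utility $\eta\cdot x$, and linear $\psi_l$. All of this applies to $A'$ as well.

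Take at most six distinct points $\zeta_l$, and add the products $\e(\eta+\delta\zeta_l)$ to the line, in quantities $\sigma_l$ with $|\sigma|=r$. By \eqref{difference}, $W(q,\sigma)-W(tq,t\sigma)$ is concave in $\sigma$. Let $\e\downarrow0$ using Lemma \ref{L:small}, and then $\delta\downarrow0$ using Lemma \ref{L:split}. At each stage we discard a term independent of $\sigma$ and divide by the small parameter. We find that
$$
\sigma\longmapsto T_{\mu|_A}(\sigma)-T_{\mu|_{A'}}(t\sigma)
$$
is concave. The last term equals $T_{\rho'}(\sigma)$, where $\rho'$ is the image of $t^{-1}\mu|_{A'}$ under $x\longmapsto tx$. Thus $\mu|_A\succeq_6\rho'$, and since $A'$ is open, Theorem \ref{T:rigid} provides $H$.

A homothety between two such measures is determined by their barycentres and their mean distances from the barycentre, so $H$ is unique. It maps half-spaces to parallel half-spaces, so it also serves for every smaller value of $r$. Hence it does not depend on $r$.
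\end{proof}

We turn to the economic statements.

\begin{proof}[Proof of Theorem \ref{T:tail}]
For each $\eta$, Proposition \ref{P:caps} with $k=0$ and $t=e^{-s}$ gives homotheties $\Phi_s^\eta$ satisfying \eqref{tail} for that $\eta$. Uniqueness implies $\Phi^\eta_{s+s'}=\Phi^\eta_s\circ\Phi^\eta_{s'}$. Barycentres and mean distances of $\mu_{\eta,r}$ are continuous in $r$, so $\Phi^\eta_s$ is continuous in $s\ge0$. It is therefore the flow of a field $V_\eta(x)=\xi_\eta x+a_\eta$. The integral against $\mu_{\eta,e^{-s}r}$ of the distance from its barycentre is a positive constant times $e^{(\xi_\eta-1)s}$. It is also at most $2\int|x|\,d\mu_{\eta,e^{-s}r}$, which tends to zero as $s\to\infty$. Thus $\xi_\eta<1$.

We must show that $V_\eta$ is independent of $\eta$. Fix $r<m$. If $\psi\in C_c^\infty(\Pi_\eta(r))$, then $\int\psi\circ\Phi^\eta_s\,d\mu=e^s\int\psi\,d\mu$ for small $s\ge0$, whence
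\begin{equation}\label{divergence}
\int V_\eta\cdot D\psi\,d\mu=\int\psi\,d\mu .
\end{equation}
Let $\eta_j\to\eta$. We claim that each compact subset of $\Pi_\eta(r)$ lies in $\Pi_{\eta_j}(r)$ for large $j$. Given $h>P_\eta(r)$, choose a small simplex around $\eta$ whose vertices $\eta'$ all satisfy $\mu\{\eta'\cdot x>h\}<\infty$, as (M2) allows. The union of these half-spaces contains $\{\eta_j\cdot x>h\}$ for large $j$. Dominated convergence gives $\mu\{\eta_j\cdot x>h\}\to\mu\{\eta\cdot x>h\}<r$. So $P_{\eta_j}(r)<h$ eventually, which proves the claim.

Suppose $V_{\eta_j}\ne V_\eta$ for all $j$. After normalization, a subsequence of the differences converges to a non-zero field $Z(x)=\lambda x+v$. By \eqref{divergence} and the claim,
$$
\int Z\cdot D\psi\,d\mu=0\qquad\text{for all }\psi\in C_c^\infty(\Pi_\eta(r)).
$$
Let $\chi$ be a smooth function on $\R$ which vanishes below $P_\eta(r)$, with $\chi'$ compactly supported in $(P_\eta(r),\infty)$. Since $\mu_{\eta,r}$ has finite mass and first moment, a cutoff at infinity allows the choice $\psi=\chi(\eta\cdot x)$. This gives $\int(\lambda\,\eta\cdot x+\eta\cdot v)\chi'(\eta\cdot x)\,d\mu=0$. As $\chi'$ is an arbitrary test function, $\lambda=0$ and $\eta\cdot v=0$. The choice $\psi=\chi(\eta\cdot x)\,v\cdot x$ now gives $|v|^2\int\chi(\eta\cdot x)\,d\mu=0$. So $Z=0$, a contradiction. Hence $V_\eta$ is locally constant on the connected set $Y\setminus\{0\}$, and \eqref{tail} follows.

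For the converse, let $b(x,y)=x\cdot y$ and $\beta(y)=a\cdot y$, so that the second identity in \eqref{selfsimilar} holds on $\R^n$. Fix a line and $|q|<m$, and regard the cells as polyhedra in $\R^n$. For $i\ge1$, the cell $C_i$ lies in $\{y_i\cdot x>p_i\}$, a half-space whose mass is between $q_i$ and $|q|$. By \eqref{tail}, $\mu(\Phi_s(E))=e^{-s}\mu(E)$ for $E\subset C_i$ and $s\ge0$. Moreover $\Phi_s$ maps the cells for the prices $p_i$ onto the cells for the prices $e^{\xi s}p_i+\kappa_s\beta(y_i)$. The latter prices therefore clear the quantities $e^{-s}q$, and
$$
W(e^{-s}q)=e^{-s}\Big(e^{\xi s}W(q)+\kappa_s\sum_i\beta(y_i)q_i\Big).
$$
Differentiating at $s=0$ gives
\begin{equation}\label{RW}
R(q)=(1-\xi)W(q)-\sum_i\beta(y_i)q_i ,
\end{equation}
which is strictly concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:never}]
Suppose every line of at most six products has concave revenue. Apply Theorem \ref{T:tail} with $m=\mu(X)<\infty$, and let $r\uparrow m$ in \eqref{tail} with $s=1$. We obtain $(\Phi_1)_\#\mu=e\,\mu_{\eta,m/e}$ for every $\eta$. So the cap $X\cap\Pi_\eta(m/e)$ is independent of $\eta$. This is absurd, since the hyperplane bounding it meets the open set $X$.

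Now consider the compact case. The Lipschitz function $y\longmapsto\min_{\cl X}b(\cdot,y)$ is differentiable at some $y\ne0$ in the given open set. Its gradient there equals $D_yb(x,y)$ at every minimizer $x$, so $\varphi:=b(\cdot,y)$ has a unique minimizer $x_*\in\cl X$. Fix $x_0\in X$. Since $n\ge2$, we can choose $\zeta\ne0$ so that $\psi:=\zeta\cdot D_yb(\cdot,y)$ satisfies $\psi(x_*)=\psi(x_0)$. The function $\psi$ has no critical points and $X$ is connected. Its quantile function $Q$ under $\mu$ is therefore continuous and strictly increasing, and $\psi(x_*)=Q(\theta_*)$ for some $0<\theta_*<1$.

Suppose the lines $\{y,y+\delta\zeta\}$ have concave revenue for all small $\delta>0$. For $t<1$, let $A_t$ be the superlevel set of $\varphi$ of mass $t$, and $Q_t$ the quantile function of $\psi$ under $t^{-1}\mu|_{A_t}$. We have $b(\cdot,y+\delta\zeta)=\varphi+\delta\psi+o(\delta)$ uniformly. Lemma \ref{L:split} then gives, for $0<\sigma<1$,
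$$
W\big(t(1-\sigma),t\sigma\big)=\int_{A_t}\varphi\,d\mu+\delta\int_{1-\sigma}^1tQ_t+o(\delta).
$$
By \eqref{difference} and the argument of Lemma \ref{L:dom}(b), $t'Q_{t'}-tQ_t$ is non-decreasing for $t<t'<1$. Letting $t'\uparrow1$, we obtain
\begin{equation}\label{spread}
t\,[Q_t(\theta_2)-Q_t(\theta_1)]\le Q(\theta_2)-Q(\theta_1)\qquad(0<\theta_1<\theta_2<1).
\end{equation}
As $t\uparrow1$, the excluded set $X\setminus A_t$ shrinks to $x_*$. So if $\theta_1<\theta_*<\theta_2$ and $t$ is close enough to one,
$$
Q_t(\theta_1)=Q(t\theta_1),\qquad Q_t(\theta_2)=Q(1-t(1-\theta_2)).
$$
Define
$$
g(s)=e^{-s}\big[Q(1-e^{-s}(1-\theta_*))-Q(e^{-s}\theta_*)\big].
$$
For each $s>0$, \eqref{spread} says that $g(s+h)\le g(s)$ for all sufficiently small $h>0$. Being continuous, $g$ is non-increasing on $[0,\infty)$. But $g(0)=0$ and $g(s)>0$ for $s>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:two}]
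We use the formulation of \cite{FKM}. Let $\mathcal U$ be the set of $b$-convex functions $u=\max_{y\in\cl Y}[b(\cdot,y)-v(y)]$ on $\cl X$ with $\min u=0$. It is compact under uniform convergence. Each $u\in\mathcal U$ is induced by the prices $v_u(y)=\max_x[b(x,y)-u(x)]$, which vanish at $y=0$. Let $\nu_u$ be the resulting production measure and $r(u)=\int v_u\,d\nu_u$ the revenue. The principal maximizes $r(u)-\int c\,d\nu_u$ over $\mathcal U$. By (M1), an agent's choice is unique wherever $u$ is differentiable. Uniform convergence in $\mathcal U$ therefore implies convergence of choices almost everywhere, so $\nu_u$ and $r(u)$ depend continuously on $u$.

Take a line $\{y_1,y_2\}$ whose revenue $R$ is not concave. Let $\omega(y)=|y|^2|y-y_1|^2|y-y_2|^2$, and let $\chi:\R^n\to\R^2$ be a polynomial map with $\chi(0)=0$ and $\chi(y_i)=e_i$. Suppose that each cost $c=\Lambda\omega+z\cdot\chi$, with $\Lambda>0$ and $z\in\R^2$, has a unique optimal production measure. The maximal profit $M_\Lambda(z)$ is then convex and differentiable in $z$, with gradient $-\int\chi\,d\nu_u$ at any optimal $u$.

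Selling the line alone shows that $M_\Lambda(z)\ge R(q')-z\cdot q'$ for all $q'$ in the open triangle on which $R$ is defined. For $q$ in that triangle, the minimum
$$
R_\Lambda(q):=\min_z\,[M_\Lambda(z)+z\cdot q]
$$
is therefore attained. It is concave in $q$ and at least $R(q)$. At the minimizing $z$, an optimal $u_\Lambda$ satisfies $\int\chi\,d\nu_{u_\Lambda}=q$, so
$$
R(q)\le R_\Lambda(q)=r(u_\Lambda)-\Lambda\int\omega\,d\nu_{u_\Lambda}\le r(u_\Lambda).
$$
Since $r$ is bounded, every limit point $u$ of $u_\Lambda$ as $\Lambda\to\infty$ has $\nu_u$ carried by $\{0,y_1,y_2\}$, with mass $q_i$ at $y_i$. The prices $v_u(y_i)$ then clear the quantities $q$ on our line, so $r(u)=R(q)$. Thus $R_\Lambda\to R$ pointwise, and $R$ is concave, a contradiction.
\end{proof}

Finally we establish the classification.

\begin{proof}[Proof of Theorem \ref{T:class}]
Assume (iii). The derivation of \eqref{RW} applies unchanged, using \eqref{selfsimilar}, and shows that $R$ is strictly concave. Now take any prices $p$ with finite demand, and apply \eqref{RW} to the products which are sold. The profit equals
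$$
(1-\xi)\sum_{i\ge1}\int_{C_i(p)}[b(x,y_i)-p_i^*]\,d\mu\le(1-\xi)\int\max_{i\ge1}\,[b(x,y_i)-p_i^*]_+\,d\mu ,
$$
with equality for $p=p^*$. This proves (i) and \eqref{costbased}. Clearly (i) implies (ii).

Assume (ii). Theorem \ref{T:never} gives $\mu(X)=\infty$. Apply Theorem \ref{T:tail} with $m=\infty$. By (M2), the $\eta$-caps of finite mass exhaust $X$, so letting $r\to\infty$ in \eqref{tail} gives $(\Phi_s)_\#\mu=e^s\mu$. This is the first identity in \eqref{selfsimilar}. It shows that $\Phi_s$ preserves $\spt\mu=\cl X$, and hence $X$.

We also have $\xi>-1$. Indeed, suppose $\xi<0$, and let $E$ be a ball contained in a cap of $X$ of finite mass. The sets $\Phi_s(E)$ with $s\ge0$ stay in a bounded part of that cap. So (M3) gives $e^{-s}\mu(E)\le Ce^{n\xi s}$, whence $\xi\ge-1/n$.

Fix $s>0$. We prove the second identity in \eqref{selfsimilar} in three steps.

\smallskip\noindent
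{\em Step 1. For every line of at most two products,}
\begin{equation}\label{excluded}
\Phi_s(N(q))=N(e^{-s}q).
\end{equation}
Letting $r\to\infty$ in Proposition \ref{P:caps} gives a homothety $H$ with $H_\#(\mu|_{N(q)})=e^s\mu|_{N(e^{-s}q)}$. Then $J:=\Phi_{-s}\circ H$ pushes $\mu|_{N(q)}$ forward to $\mu|_{N'}$, where $N'=\Phi_{-s}(N(e^{-s}q))$. The complements of $N(q)$ and $N'$ both have mass $|q|$. Therefore $J$ changes the mass of any half-space by at most $|q|$.

Write $J(x)=\lambda x+v$, and apply this to $\Pi_\eta(r)$ for any $\eta\in Y\setminus\{0\}$ and large $r$. We get $\lambda P_\eta(r)+\eta\cdot v=P_\eta(\tilde r)$ for some $\tilde r$ with $|\tilde r-r|\le|q|$. By \eqref{pareto},
$$
(\lambda-1)P_\eta(r)+\eta\cdot v=O(r^{-\xi-1})\qquad\text{as }r\to\infty .
$$
Since $P_\eta(r)-P_\eta(2r)$ is a positive multiple of $r^{-\xi}$, comparing $r$ with $2r$ gives $\lambda=1$. Since $\xi>-1$, it follows that $\eta\cdot v=0$ for all $\eta\in Y$. So $J$ is the identity, and \eqref{excluded} holds up to a null set. The functions $b(\cdot,y_i)$ have no critical points, so a point of $X$ belongs to $N(q)$ exactly when almost all of some neighbourhood of it does. Hence \eqref{excluded} holds exactly.

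\smallskip\noindent
{\em Step 2. One product.} Let $y\in Y\setminus\{0\}$ and $\varphi=b(\cdot,y)$. Each number $p$ in the open interval $\varphi(X)$ clears a positive, finite quantity $q$. Let $F_y(p)$ be the price which clears $e^{-s}q$. Then $F_y$ is strictly increasing, and \eqref{excluded} says that $\Phi_s$ maps $\{\varphi<p\}$ onto $\{\varphi<F_y(p)\}$. Taking boundaries in $X$ gives
\begin{equation}\label{F}
b(\Phi_s(x),y)=F_y(b(x,y)).
\end{equation}
Since $D\varphi$ does not vanish, $F_y$ is continuously differentiable.

\smallskip\noindent
{\em Step 3. Two products.} Let $\varphi_i=b(\cdot,y_i)$, $i=1,2$, have linearly independent gradients at some $x_0\in X$. Choose an open rectangle $U$ about $(\varphi_1(x_0),\varphi_2(x_0))$ contained in the range of $(\varphi_1,\varphi_2)$. For $p\in U$ both demands $q_i(p)=\mu(C_i(p))$ are positive and finite, and $q_1$ is strictly increasing in $p_2$.

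Put $F(p)=(F_{y_1}(p_1),F_{y_2}(p_2))$, and let $p'$ be the prices clearing $e^{-s}q(p)$. By \eqref{excluded} and \eqref{F},
$$
\{\varphi_1<p_1',\ \varphi_2<p_2'\}=\{\varphi_1<F_{y_1}(p_1),\ \varphi_2<F_{y_2}(p_2)\}.
$$
The range of $(\varphi_1,\varphi_2)$ contains the neighbourhood $F(U)$ of $F(p)$, so $p'=F(p)$. In other words,
$$
q(F(p))=e^{-s}q(p)\qquad\text{on }U.
$$
The consumer surplus $G$ of Lemma \ref{L:prices} has gradient $-q$. Hence $\partial_i(G\circ F)=e^{-s}F_{y_i}'(p_i)\,\partial_iG$. Equality of the mixed distributional derivatives of $G\circ F$ gives
$$
\big[F_{y_1}'(p_1)-F_{y_2}'(p_2)\big]\,\partial_1\partial_2G=0 .
$$
Here $-\partial_1\partial_2G=\partial_2q_1$ is a non-negative Radon measure which charges every open subset of $U$. So $F_{y_1}'(p_1)=F_{y_2}'(p_2)$ throughout the rectangle $U$, and both are constant there.

By (M1) and invariance of domain, $D_xb(x_0,Y)$ is open. Since $n\ge2$, given $x_0$ and any two non-zero products, there is a third whose gradient at $x_0$ is independent of each of theirs. Thus every $F_y'$ is locally constant, hence constant, and the constant $\lambda$ does not depend on $y$. Now \eqref{F} gives
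$$
b(\Phi_s(x),y)-b(\Phi_s(x_0),y)=\lambda\,[b(x,y)-b(x_0,y)].
$$
Replacing $y$ by $\e y$, dividing by $\e$ and letting $\e\downarrow0$ shows $\lambda=e^{\xi s}$. Differentiating at $s=0$, we find that $\beta(y):=V(x)\cdot D_xb(x,y)-\xi b(x,y)$ is independent of $x$. Integrating this identity along the flow yields \eqref{selfsimilar}.
\end{proof}

\appendix
\section{Market-clearing prices}\label{A:prices}

The following facts are well known for finite measures \cite{AHA} \cite{KMT}. We include a proof because our populations may be infinite.

Let $\rho$ be a $\sigma$-finite measure and $\varphi_1,\dots,\varphi_k$ real measurable functions, with $\varphi_0=0$ and $p_0=0$. Define cells as in \S\ref{S:hyp}, the indirect utility $u_p=\max_{0\le i\le k}(\varphi_i-p_i)$, and the consumer surplus $G(p)=\int u_p\,d\rho$. Since $\varphi_i\le u_p+p_i$ and $u_p\ge0$, the value \eqref{value} always satisfies
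\begin{equation}\label{weak}
W(q)\le G(p)+p\cdot q .
\end{equation}
We assume:
\begin{enumerate}
\item[(a)] all level sets of $\varphi_i-\varphi_j$ are negligible, for $0\le i<j\le k$;
\item[(b)] for $i\ge1$, the set of $h$ with $\rho\{\varphi_i>h\}<\infty$ is non-empty and open, and $[\varphi_i-h]_+$ is integrable for each such $h$.
\end{enumerate}
These hold for the utilities $b(\cdot,y_i)$ or $y_i\cdot x$ of a line, when $\rho$ is $\mu$ or its restriction to a set whose complement has finite mass. Condition (a) follows from (M1). If $\mu$ is finite, (b) is immediate from (M2). If $\mu$ is infinite and $\rho\{\varphi_i>h\}<\infty$, then $\varphi_i(x_0)<h$ for some $x_0\in X$, and (M2) applies at $x_0$.

\begin{lemma}[Existence and uniqueness of prices]\label{L:prices}
Assume (a)--(b). Let $q_i>0$, with $|q|$ less than the total mass of $\rho$. Then there are prices $p$ with $\rho(C_i(p))=q_i$ for all $i\ge1$. These are exactly the prices giving equality in \eqref{weak}. Their cells attain $W(q)$ and are unique up to null sets. Near such prices $G$ is $C^1$, with $\partial_iG=-\rho(C_i)$.

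If $\rho=\mu$ and the $\varphi_i$ are continuous on $X$, then $p=p(q)$ is unique, and $W$ is strictly concave and $C^1$, with $DW=p$.

In a second form, $\rho$ is finite, the $\varphi_i$ are integrable, $|q|$ equals the total mass, and the index $0$ is omitted from (a), from $u_p$ and from the definition of the cells. The conclusions of the first paragraph remain true.
\end{lemma}

\begin{proof}
The function $G$ is convex, lower semicontinuous and somewhere finite. Choose a set $E$ with $|q|<\rho(E)<\infty$ on which all $|\varphi_i|\le M$. Then
$$
G(p)+p\cdot q\ge(\rho(E)-|q|)\max_i[-p_i]_++\sum_iq_i[p_i]_+-M\rho(E),
$$
so the left side attains its minimum at some $p$. Raising all prices by $\delta\downarrow0$ shows that $\rho\{u_p>0\}\le|q|$.

Near any prices with finite demand, (a), (b) and dominated convergence show that $G$ is finite and $C^1$, with $\partial_iG=-\rho(C_i)$. By convexity, the minimizers are therefore exactly the clearing prices. Their cells give equality in \eqref{weak}. Conversely, sets $E_i$ attaining $W(q)$ must satisfy $\varphi_i-p_i=u_p$ almost everywhere on $E_i$, so they agree with the cells up to null sets.

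Let $\rho=\mu$, and let $p$ and $p'$ both clear $q$. The continuous function $u_p-u_{p'}$ equals $p_i'-p_i$ almost everywhere on the $i$th cell. Since $X$ is connected and $f>0$, it is constant. It vanishes on $C_0$, so $p=p'$. The concave function $W(q)=\min_p[G(p)+p\cdot q]$ thus has the single supergradient $p(q)$ at each $q$, and is $C^1$. It is strictly concave because prices determine quantities.

The second form follows from the first by subtracting $\varphi_k$ from every utility and treating the $k$th product as null.
\end{proof}

\end{document}
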